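# Tuning the Conservative Penalty of a Fixed Model from Cost Feedback Can Take Exponentially Many Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-based reinforcement learning agent can guard against model error by adding an uncertainty penalty to its predicted costs. The Conservative and Adaptive Penalty (CAP) framework of Ma et al. (2022) derives a penalty scale that is always safe, and uses cost feedback to look for a less conservative one. We determine how far such tuning can go in the worst case, for $S$ states, $A$ actions, one constraint and a fixed model. With exact feedback, bisection quickly approaches the threshold above which every scale is safe. We construct problems where a far smaller scale is safe and nearly optimal, yet every rule that observes only rewards and costs needs $\Omega(A^{S/2-4})$ episodes to find a safe scale even 1% below that threshold. This holds even when the uncertainty estimate equals the true model error. The exponent is asymptotically sharp: $6(66A)^{S/2+1}$ exact evaluations determine the true cost at every scale where CAP's linear program has a unique optimum. When the environment is known, the same improvement is NP-hard. Approximating the reward of the best safe scale remains hard, under randomized reductions, for a count-based penalty and a model estimated from independent samples.

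## 1 Introduction

An agent that plans in a learned model can obey a safety constraint in simulation and still break it when deployed. A common remedy is to charge the planner an extra cost $\kappa u(s,a)$, where $u$ estimates the model's error. The scale $\kappa$ then controls the trade-off: too small a value risks violations, and too large a value gives up reward.

Ma et al. (2022) address both sides in their CAP framework. They prove that a worst-case scale $\kappa_0$ is safe whenever $u$ bounds the model error. Since $\kappa_0$ is usually too cautious, they regard the map from $\kappa$ to the true cost as a control plant and adjust $\kappa$ by feedback. In their experiments the tuned scale balances reward and safety better than the fixed scales they try, but the tuning comes with no guarantee. This suggests a question: *can any feedback rule be guaranteed to compete with the best safe scale?*

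Only one number is being tuned, so one might expect a short search to suffice. Indeed, bisection approaches the threshold $\kappa^\dagger$ above which all scales are safe. However, raising $\kappa$ changes which actions the planner prefers, and this can raise the true cost. Much better safe scales may therefore lie below $\kappa^\dagger$.

We show that finding them is intractable in the worst case. We build a model in which the planner reads successive digits of $\kappa$ and writes them into its actions. The true environment then runs a test of our choice on those digits, and the test decides whether the policy is safe. Our contributions are:

- a lower bound of $\Omega(A^{S/2-4})$ episodes for improving on $\kappa^\dagger$ by any fixed fraction, given a fixed model and reward and cost feedback. At long horizons, $\kappa^\dagger$ is almost $\kappa_0$ in these instances;
- an upper bound for exact feedback and scales with a unique optimum, which identifies the complexity as $A^{(1/2+o(1))S}$ when $S,A\to\infty$;
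- NP-hardness of the same improvement in a known environment, for every fixed discount factor and model accuracy;
- hardness of approximating the best safe reward for the penalty $\kappa/\sqrt{n(s,a)}$, when all model error comes from sampling.

CAP also refits its model between episodes. We hold the model fixed to isolate what tuning can do about errors that persist. Corollary 4.5 shows that refitting does not remove the episode lower bound if one bit of the state is unobserved.

## 2 Related Work

**Safe RL.** Tabular methods with zero-violation guarantees set their cost penalties from concentration bounds (Liu et al. 2021; Bura et al. 2022; Yu et al. 2024), and near-minimax rates are known with a generative model (Vaswani, Yang, and Szepesvári 2022). These methods learn the transitions and do not tune the penalty by feedback. Feedback control is widely used for Lagrange multipliers (Stooke, Achiam, and Abbeel 2020). There the idealized plant is monotone: if $\pi_\lambda$ maximizes $J-\lambda J_c$ in the true environment, then $J_c(\pi_\lambda)$ is nonincreasing in $\lambda$. Conservatism weights are also tuned in offline model-based RL (Yu et al. 2020; Lu et al. 2022) and calibrated online to a target violation rate (Overman and Bayati 2026). We know of no earlier lower bound for competing with the best scale of an uncertainty penalty.

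**Parametric Optimization.** Solution paths can have exponentially many pieces for linear programs (Murty 1980), support vector machines (Gärtner, Jaggi, and Maria 2012) and the Lasso (Mairal and Yu 2012). Closest to our construction are the deformed products of Amenta and Ziegler (1999), whose shadows attain the half-dimension exponent of the upper bound theorem. We also draw on layered hard instances for policy iteration (Melekopoglou and Condon 1994), iterated sawtooth maps (Telgarsky 2016), and the idea of embedding computation in a simplex path (Disser and Skutella 2015; Fearnley and Savani 2015). Our true environment is the familiar combination lock (see Krishnamurthy, Agarwal, and Langford 2016).

A long path does not by itself make tuning hard, because a monotone response can be bisected however many pieces it has. What is new here is that CAP's own one-parameter family tries every combination of a lock, that its safe set can be programmed, and that the resulting feedback complexity can be determined.

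## 3 Preliminaries

We consider a constrained Markov decision process (CMDP; Altman 1999) with $S$ states and at most $A\ge2$ actions per state. The discount $\gamma\in(0,1)$, initial distribution $\mu_0$, reward $r\in[0,1]$, cost $c\in[0,1]$ and budget $C$ are known. The transition kernel is $T$. For a policy $\pi$, let

$$\rho_T^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),\qquad J(\pi)=\langle\rho^\pi_T,r\rangle,\qquad J_c(\pi)=\langle\rho^\pi_T,c\rangle .$$

The policy is *safe* if $J_c(\pi)\le C$. Our $J,J_c,C$ are $1-\gamma$ times those of Ma et al., which leaves $\kappa$ unchanged.

Given a model $\hat T$ and an uncertainty function $u\ge0$, CAP solves

$$
\begin{aligned}
\max_{\rho\ge0}\quad&\langle\rho,r\rangle\\
\text{s.t.}\quad&\langle\rho,c+\kappa u\rangle\le C,\\
&\sum_a\rho(s,a)=(1-\gamma)\mu_0(s)+\gamma\sum_{s',a'}\hat T(s\mid s',a')\rho(s',a')\quad\forall s .
\end{aligned}\tag{1}
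$$

It executes $\pi_\kappa(a\mid s)\propto\rho(s,a)$, with a fixed default action at states of zero occupancy. Ties in (1) are broken by any fixed rule that does not depend on $T$. We call a scale $\kappa\ge0$ *safe* if $\pi_\kappa$ is safe, and *regular* if (1) has a unique optimum.

Suppose that $u(s,a)\ge d_{\rm TV}(T(s,a),\hat T(s,a))$ everywhere and that (1) is feasible at $\kappa_0=\gamma/(1-\gamma)$. The cost simulation lemma of Ma et al., applied to functions with values in $[0,1]$, gives $J_c(\pi)\le\langle\rho^\pi_{\hat T},c+\kappa_0u\rangle$. Thus every feasible scale $\kappa\ge\kappa_0$ is safe. Define

$$\kappa^\star=\inf\{\kappa:\kappa\text{ is safe}\},\qquad \kappa^\dagger=\sup\{\kappa\le\kappa_0:\kappa\text{ is unsafe}\},$$

with $\sup\emptyset=0$. Then $\kappa^\star\le\kappa^\dagger\le\kappa_0$.

A *tuning rule* knows everything except $T$. It may randomize and has unlimited computation. In each of $K$ episodes it chooses a scale, safe or not, and receives the exact law of the reward and cost sequence of $\pi_\kappa$ under $T$. It then returns a scale. This feedback includes the exact value of $J_c$ and allows any number of rollout costs to be simulated. In particular, the definition covers CAP's update

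$$\kappa_{t+1}=\max\{0,\ \kappa_t+\alpha(J_c(\pi_{\kappa_t})-C)\}$$

and every PID variant of it.

Bisection on $[0,\kappa_0]$ is our baseline. It maintains a safe upper endpoint and a lower endpoint that is either unsafe or zero. The lower endpoint never exceeds $\kappa^\dagger$, so after $K$ episodes the upper endpoint is a safe scale of at most $\kappa^\dagger+2^{-K}\kappa_0$.

## 4 Limits of the Adaptive Penalty

We first construct a model whose response to $\kappa$ can be programmed. We then use it to bound the number of episodes and the amount of computation that tuning requires. Proofs are in Appendix A.

### 4.1 A Programmable Plant

Fix $\gamma\in(0,1)$, a model accuracy $\varepsilon\in(0,1]$, a gap $\xi\in(0,\tfrac12]$ and integers $A\ge2$, $d,k\ge1$. Put

$$q=\frac{\gamma\varepsilon}{1-\gamma+\gamma\varepsilon},\qquad \tau=\frac\xi8,\qquad\theta=q^k,\qquad\omega=\tau^2\theta,\qquad C=q\tau\theta .$$

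In both the environment and the model, the state stays put with probability $1-\varepsilon$ and otherwise *jumps*:

$$T=(1-\varepsilon)I+\varepsilon P,\qquad\hat T=(1-\varepsilon)I+\varepsilon\hat P .$$

We take $u$ to be the exact error $d_{\rm TV}(T,\hat T)$, so $u\le\varepsilon$.

**States.** There is an initial state $s_0$ with actions *stop* and *go*. There are five absorbing states, $\mathsf{idle},\mathsf{free},\mathsf{harm},\mathsf{acc},\mathsf{rej}$, each with one action. Layer $i\in\{0,\dots,d\}$ has two states $\mathsf e_i,\mathsf o_i$. This makes $2d+8$ states.

For $i\ge1$ we also allow layer $i$ to contain extra copies of $\mathsf e_i$, with the same actions and outgoing model jumps. The states $\mathsf e_1,\dots,\mathsf e_d$ and their copies are called *readers*.

The cost is 1 at $\mathsf{harm}$ and $\mathsf{rej}$, and 0 elsewhere. The reward is 0 for *stop* and at $\mathsf{idle}$, and 1 elsewhere.

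**Model.** Let $h=2/(2A-1)$, and define two interleaved grids of $A$ points each:

$$E=\{-1,-1+2h,\dots,1-h\},\qquad O=E+h .$$

For $i\ge1$, the actions at $\mathsf e_i$ are labeled by $E$ and those at $\mathsf o_i$ by $O$. The states of layer 0 have one action. Let $\Delta_0=q\omega$ and $\Delta_i=qh^2\Delta_{i-1}/8$. The table gives $\hat P$. In each row, all remaining probability goes to $\mathsf{free}$.

| State and action | Jump probabilities |
|---|---|
| $s_0$, *stop* | $1$ to $\mathsf{idle}$ |
| $s_0$, *go* | $\tau\theta$ to $\mathsf{harm}$; $\tau$ spread uniformly over the readers |
| $\mathsf e_0$ | $1$ to $\mathsf{free}$ |
| $\mathsf o_0$ | $2\omega$ to $\mathsf{harm}$ |
| layer $i\ge1$, action $t$ | $\frac{1-t}4$ to $\mathsf e_{i-1}$; $\frac{1+t}4$ to $\mathsf o_{i-1}$; $\frac{\Delta_{i-1}t^2}8$ to $\mathsf{harm}$ |

**Environment.** We call $P$ a *program of depth $k$* if three conditions hold.

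1. It agrees with $\hat P$ for *stop*, at $\mathsf o_0$, and at the absorbing states. It sends $\mathsf e_0$ to $\mathsf{acc}$.
2. At each state-action pair in layers $1,\dots,d$, the supports of $P$ and $\hat P$ are disjoint.
3. The action *go* jumps to a reader, possibly a random one. Every path then stays in layers $1,\dots,d$ until it reaches $\mathsf{acc}$ or $\mathsf{rej}$, which takes exactly $k$ further jumps.

Write $y=\kappa/\kappa_0$. Call the elements of $E^d$ *words*, and let $\bar\sigma=(1-h,\dots,1-h)$.

**Lemma 4.1 (Enumeration).** *For each $\kappa\ge0$ there is a product set $\Sigma(\kappa)=\Sigma_1\times\dots\times\Sigma_d\subseteq E^d$, independent of the program, with the following properties.*

*(a) $|\Sigma(\kappa)|\le2$, and at every reader in layer $i$ the policy $\pi_\kappa$ uses only actions in $\Sigma_i$.*

*(b) For every word $\sigma$, there is an open interval of regular scales with $y\in(\omega,3\omega)$ on which $\Sigma(\kappa)=\{\sigma\}$.*

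*(c) If $y\ge3\omega$, then $\Sigma(\kappa)=\{\bar\sigma\}$.*

The idea is that the value difference between $\mathsf e_i$ and $\mathsf o_i$ stores a real number. The next layer rounds this number to its two grids, and the difference between the two squared rounding errors stores the remaining digits.

Let $R(\kappa)$ be the probability that $\pi_\kappa$ reaches $\mathsf{rej}$ in the environment, given that it leaves $s_0$ by *go*.

**Lemma 4.2 (Plant Response).** *For every program of depth $k$ and every $\kappa\ge0$, we have $J_c(\pi_\kappa)=C\,J(\pi_\kappa)R(\kappa)/\tau$. Moreover:*

*(a) If $y\ge\theta$ or $R(\kappa)=0$, then $\kappa$ is safe.*

*(b) If $y\le(1-\xi)\theta$ and $R(\kappa)\ge1-4\tau$, then $\kappa$ is unsafe.*

*(c) If $y\le3\omega$, then $J(\pi_\kappa)\ge1-\xi$. If $y\ge(1-\xi)\theta$, then $J(\pi_\kappa)\le\xi$.*

Thus the planner enumerates all $A^d$ words while earning almost the maximum reward, and the program decides which of them are safe.

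### 4.2 Tuning from Cost Feedback

Taking the program to be a combination lock gives our main result.

**Theorem 4.3 (Feedback Lower Bound).** *Fix $\gamma,\varepsilon,\xi,A,d$ as above. There are $A^d-1$ environments with $S=2d+8$ states that share the same $\hat T,u,r,c,\mu_0$ and budget $C=\xi q^{d+1}/8$. In each of them:*

- *$u=d_{\rm TV}(T,\hat T)\le\varepsilon$ at every state-action pair;*
- *$(1-\xi)q^d\kappa_0\le\kappa^\dagger\le q^d\kappa_0$;*
- *an open interval of regular scales below $\xi\kappa^\dagger$ is safe and has reward at least $1-\xi$.*

*Say that a tuning rule succeeds if it returns a safe $\kappa$ such that $\kappa\le(1-\xi)\kappa^\dagger$ or $J(\pi_\kappa)>\xi$. For every rule that uses $K$ episodes, there is one of these environments in which it succeeds with probability at most*

$$\frac{2(K+1)}{A^{S/2-4}-1}.$$

The failures are not marginal. The proof shows that, outside an event of the stated probability, a returned scale with reward above $\xi$ has true cost above $8C$.

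For fixed $\gamma$ and $\varepsilon$, the budget $C$ is exponentially small in $d$. At long horizons it is constant. Specifically, if $\gamma\varepsilon/(1-\gamma)\ge d/\xi$, then $q^d\ge1-\xi$, so $C\ge\xi/32$ and $(1-\xi)\kappa^\dagger\ge(1-3\xi)\kappa_0$. In this regime, lowering CAP's worst-case scale by even a fraction $3\xi$ takes exponentially many episodes, although a scale below $\xi\kappa_0$ is safe.

There can be $A^S$ deterministic policies, so one might expect a still larger lower bound. The next result rules this out.

**Theorem 4.4 (Feedback Upper Bound).** *For any $\hat T,u,r,c,\mu_0,\gamma,C$, there is a list of at most $6(66A)^{S/2+1}$ scales, chosen without knowledge of $T$, whose true costs determine $J_c(\pi_\kappa)$ at every regular scale $\kappa$.*

The proof associates the supports of optimal solutions with faces of a single polyhedron in dimension $S+2$. The good scales in Theorem 4.3 are regular. Hence the worst-case number of episodes needed to compete with the regular safe scales is $A^{(1/2+o(1))S}$ as $S,A\to\infty$.

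A learner that saw the full state could open our lock by refitting its model. This is no longer true once the model's state omits one bit, as can happen when planning from images.

**Corollary 4.5 (Refitting with a Hidden Bit).** *The environments of Theorem 4.3 have variants with one unobserved state bit, in which $u$ is still the exact one-step error and every $\pi_\kappa$ has the same reward and cost as before. Consider any learner whose feedback consists of $K$ observed trajectories under policies of its choice. In some variant, it returns a safe policy with reward above $\xi$ with probability at most $(K+1)/(A^d-1)$.*

### 4.3 Tuning in a Known Environment

Now suppose that the tuner is given $T$. Solving the true CMDP is then a linear program, but choosing a good scale for (1) remains hard.

**Theorem 4.6 (Hardness of Improving on Bisection).** *Fix rational $\gamma\in(0,1)$, $\varepsilon\in(0,1]$ and $\xi\in(0,\frac12]$. Given a CMDP with $A=2$, including $T$, and a model with $u=d_{\rm TV}(T,\hat T)\le\varepsilon$, it is NP-hard to distinguish the following cases:*

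- *$\kappa^\star\le\xi\kappa^\dagger$, and some safe scale has reward at least $1-\xi$;*
- *$\kappa^\star\ge(1-\xi)\kappa^\dagger$, and every safe scale has reward at most $\xi$.*

*The hard instances have $C=\xi q^{k+1}/8$ and $\kappa^\dagger\ge(1-\xi)q^k\kappa_0$, where $k$ depends only on $\xi$.*

Here the program is the verifier of a probabilistically checkable proof. It reads only a constant number of digits, so neither the horizon nor the budget depends on the size of the instance.

### 4.4 Tuning a Count-Based Penalty

So far we have chosen the model errors ourselves. Our last result concerns the tabular form of CAP, where they arise from sampling.

**Theorem 4.7 (Hardness for Empirical Models).** *Fix rational $\gamma\in(0,1)$ and $\xi\in(0,\frac12)$. A polynomial-time map takes a 3-CNF formula to a CMDP with $A=2$, an inverse-polynomial budget, and polynomially bounded sample sizes $n(s,a)$, with the following property. Let $\hat T$ be the empirical model from $n(s,a)$ independent samples at each pair, and let $u=1/\sqrt{n(s,a)}$. With probability at least $0.9$:*

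- *if the formula is satisfiable, some safe scale has reward at least $1-\xi$;*
- *otherwise, every safe scale has reward at most $\xi$.*

In these instances the true reward equals the value of (1). Therefore, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time rule can always return a safe scale whose reward is within a constant factor of the best, even when it is given $T$.

## 5 Conclusion

For a fixed model and exact feedback, bisection brings CAP's scale down to the threshold $\kappa^\dagger$. Guaranteeing a further improvement by a fixed fraction takes $A^{(1/2+o(1))S}$ episodes in the worst case, and is NP-hard when the environment is known.

These results are consistent with the empirical success of CAP. Our safe intervals are exponentially narrow, as they must be, since a grid search would find wide ones. We also do not prove an episode lower bound for fully observed tabular learning with refitting. The results do show that an efficient guarantee against the best scale of a fixed model needs an assumption beyond accurate uncertainty estimates, such as a monotone response or a wide safe interval. Whether random perturbation of the model supplies such an assumption is open.

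## Appendix A: Proofs

### A.1 Lemma 4.1 (Enumeration)

**Removing the waiting times.** For a stationary policy,

$$I-\gamma T^\pi=(1-\gamma+\gamma\varepsilon)(I-qP^\pi).$$

Its normalized occupancy under $(T,\gamma)$ therefore equals its normalized occupancy under $(P,q)$. The same holds for the model, so we work with the jump kernels and discount $q$.

Let $\bar u=d_{\rm TV}(P,\hat P)=u/\varepsilon$. Since $\kappa_0\varepsilon=q/(1-q)$, we have $(1-q)\kappa u=qy\bar u$. By the definition of a program, $\bar u=1$ at $\mathsf e_0$ and throughout layers $1,\dots,d$. Also $\bar u(s_0,\textit{go})\in[1-\tau,1]$, and $\bar u=0$ elsewhere.

Let $V(s)$ be the least normalized penalized cost from $s\ne s_0$ in the model. Then $V(s)=\min_aQ(s,a)$, where

$$Q(s,a)=(1-q)c(s,a)+q\Big[y\,\bar u(s,a)+\sum_{s'}\hat P(s'\mid s,a)V(s')\Big].$$

Call the minimizing actions *greedy*. We have $V(\mathsf{free})=0$, $V(\mathsf{harm})=1$, $V(\mathsf e_0)=qy$ and $V(\mathsf o_0)=2q\omega$.

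**The recursion.** Define $x_i=(V(\mathsf e_i)-V(\mathsf o_i))/\Delta_i$, so that $x_0=(y-2\omega)/\omega$. For a state $s$ in layer $i\ge1$, completing the square gives

$$Q(s,t)=q\left[y+\frac{V(\mathsf e_{i-1})+V(\mathsf o_{i-1})}4-\frac{\Delta_{i-1}x_{i-1}^2}8\right]+\frac{q\Delta_{i-1}}8(t-x_{i-1})^2 .$$

The greedy actions are thus the available grid points nearest to $x_{i-1}$. Subtracting the values of the two states yields

$$x_i=\psi(x_{i-1}),\qquad\psi(x)=\frac{\operatorname{dist}(x,E)^2-\operatorname{dist}(x,O)^2}{h^2}.$$

Between adjacent grid points $t\in E$ and $t'\in O$, we have $\psi(x)=2|x-t|/h-1$. So $\psi$ maps each open grid cell affinely onto $(-1,1)$, and $\psi=1$ on $O$. For $x\ge1$, we have $\psi(x)=1+2(x-1)/h\ge1$.

Let $\Sigma_i$ be the set of points of $E$ nearest to $x_{i-1}$. It does not depend on the program. It has two elements if $x_{i-1}\in O\setminus\{1\}$, and one otherwise. In the first case $x_j=1$ for all $j\ge i$, so no later layer has a tie. Hence $|\Sigma(\kappa)|\le2$.

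**The linear program.** Let $\bar V$ be the average of $V$ over the readers, and put

$$w=\tau\theta+y\,\bar u(s_0,\textit{go})+\tau\bar V\ \ge\ \tau\theta .$$

A stationary policy that plays *go* with probability $p>0$ has model reward $p$ and penalized cost at least $pqw$. Equality holds exactly when it is greedy at every state other than $s_0$ that has positive model occupancy. As $C=q\tau\theta$, the optimal value of (1) is

$$p=\tau\theta/w\in(0,1].\tag{2}$$

For this $p$ we have $pqw=C$, so every optimal solution is greedy at those states. All readers have positive model occupancy, which proves (a).

For (b), let $I_i=(\sigma_i,\sigma_i+h)\subset(-1,1)$. Since $\psi$ maps each $I_i$ affinely onto $(-1,1)$, backward induction shows that

$$\{x_0:\ x_{i-1}\in I_i\text{ for }i=1,\dots,d\}$$

is a nonempty open subinterval of $(-1,1)$. On it, $y\in(\omega,3\omega)$ and $\Sigma(\kappa)=\{\sigma\}$. No $x_{i-1}$ is a grid point, so all greedy actions are unique and the scale is regular.

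For (c), $y\ge3\omega$ gives $x_0\ge1$. Then every $x_i\ge1$, and the nearest point of $E$ is always $1-h$. ∎

### A.2 Lemma 4.2 (Plant Response)

Let $M_i$ be the largest value of $V$ in layer $i$. We have $M_0\le y+2\omega$. Since $\Delta_{i-1}\le\omega$, we also have $M_i\le y+M_{i-1}/2+\omega/8$. By induction $M_i\le2(y+\omega)$. Using $\omega\le\tau\theta$, we obtain

$$\tau\theta+(1-\tau)y\ \le\ w\ \le\ (1+2\tau)(y+\tau\theta).\tag{3}$$

In the environment, $J(\pi_\kappa)=p$. Cost arises only at $\mathsf{rej}$, which can be reached only after exactly $k+1$ jumps. By (2),

$$J_c(\pi_\kappa)=p\,q^{k+1}R(\kappa)=\frac{CpR(\kappa)}\tau=\frac{C\theta R(\kappa)}w .$$

So $\kappa$ is safe if and only if $\theta R(\kappa)\le w$.

(a) The condition holds if $R(\kappa)=0$. It also holds if $y\ge\theta$, because (3) then gives $w\ge\theta$.

(b) If $y\le(1-8\tau)\theta$, then $w\le(1+2\tau)(1-7\tau)\theta\le(1-5\tau)\theta<\theta R(\kappa)$.

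(c) If $y\le3\omega$, then $p\ge[(1+2\tau)(1+3\tau)]^{-1}\ge1-5\tau\ge1-\xi$. If $y\ge(1-\xi)\theta\ge\theta/2$, then $w\ge\theta/4$, so $p\le4\tau\le\xi$. ∎

### A.3 Theorem 4.3 (Feedback Lower Bound)

Take $k=d$ and use no copies. Write $\mathsf e_{d+1}=\mathsf{acc}$ and $\mathsf o_{d+1}=\mathsf{rej}$. For each *key* $\sigma\in E^d\setminus\{\bar\sigma\}$, define $P_\sigma$ by condition 1 and the following jumps, for $1\le i\le d$.

- The action *go* jumps to $\mathsf e_1$.
- At $\mathsf e_i$, action $\sigma_i$ jumps to $\mathsf e_{i+1}$, and every other action jumps to $\mathsf o_{i+1}$.
- At $\mathsf o_i$, every action jumps to $\mathsf o_{i+1}$.

The environment moves up the layers while the model moves down, so $P_\sigma$ is a program of depth $d$. For every key, $\bar u(s_0,\textit{go})=1-\tau/d$. Thus $u$, and hence every $\pi_\kappa$, is independent of the key.

If $\sigma\notin\Sigma(\kappa)$, then $R(\kappa)=1$. At $y=(1-\xi)\theta\ge3\omega$ we have $\Sigma(\kappa)=\{\bar\sigma\}$, so this scale is unsafe by Lemma 4.2(b). Together with Lemma 4.2(a), this proves the bounds on $\kappa^\dagger$.

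On the interval that Lemma 4.1(b) provides for the key, $R(\kappa)=0$. These scales are safe and have reward at least $1-\xi$. They lie below $\xi\kappa^\dagger$ because $3\omega=3\xi^2\theta/64\le\xi(1-\xi)\theta$.

Now consider a tuning rule. If $\sigma\notin\Sigma(\kappa)$, every trajectory that leaves by *go* earns reward 1 from then on, and its cost switches from 0 to 1 after exactly $d$ further jumps. The feedback is therefore a law $\mathcal L_\kappa$ that depends only on $p$ and not on the key.

Fix the rule's random seed and answer each query $\kappa$ with $\mathcal L_\kappa$. This produces queries $\kappa_1,\dots,\kappa_K$ and an output $\kappa_{K+1}$. The set $B=\bigcup_{j\le K+1}\Sigma(\kappa_j)$ has at most $2(K+1)$ elements. For a key outside $B$, induction on the episode shows that the real run coincides with this run, and $R(\kappa_{K+1})=1$.

Either form of success requires $y\le(1-\xi)\theta$ at the output. For the first form this follows from $\kappa^\dagger\le\theta\kappa_0$, and for the second from Lemma 4.2(c). By Lemma 4.2(b), such an output is unsafe when the key is outside $B$. If its reward exceeds $\xi$, its cost exceeds $C\xi/\tau=8C$.

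A uniformly random key lies in $B$ with probability at most $2(K+1)/(A^d-1)$. Averaging over seeds shows that this bound holds for some fixed key. Finally, $d=S/2-4$. ∎

### A.4 Theorem 4.4 (Feedback Upper Bound)

We use two classical results.

*Strict complementarity* (Goldman and Tucker 1956). A linear program with a finite optimum has an optimal primal-dual pair in which each nonnegative primal variable is positive exactly when its dual constraint is tight.

*Upper bound theorem* (McMullen 1970). A $D$-dimensional polytope with $m$ facets has no more faces of each dimension than the dual of the cyclic $D$-polytope with $m$ vertices. That dual is simple and has at most $2\binom m{\lfloor D/2\rfloor}$ vertices, each lying in $2^D$ faces. The number of nonempty faces is therefore at most $2^{D+1}\binom m{\lfloor D/2\rfloor}$.

**Counting supports.** Let $\mathcal Q$ be the set of $(v,\lambda,\eta)\in\mathbb R^{S+2}$ that satisfy

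$$v(s)-\gamma\sum_{s'}\hat T(s'\mid s,a)v(s')+\lambda c(s,a)+\eta u(s,a)\ge r(s,a)\qquad\forall s,a .$$

This polyhedron does not depend on $\kappa$. It is full-dimensional, since a large constant $v$ satisfies every inequality strictly.

At a regular scale, strict complementarity gives a dual solution $(v,\lambda)$ of (1) whose tight constraints are exactly the support of the unique optimum. The point $(v,\lambda,\lambda\kappa)$ lies in $\mathcal Q$ and has the same tight set. Choose one such point for each support that occurs. Intersect $\mathcal Q$ with a simplex whose interior contains these finitely many points.

The result is a polytope of dimension $S+2$ with at most $SA+S+3\le3SA$ facets. Points with different tight sets lie in the relative interiors of different faces. The number of supports is thus at most

$$2^{S+3}\binom{3SA}{\lfloor S/2\rfloor+1}\le2^{S+3}(6eA)^{S/2+1}\le2(66A)^{S/2+1}.$$

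**Three evaluations per support.** A unique optimum is a basic solution, so the constraint columns in its support are linearly independent. These columns vanish in the flow equations of states with zero occupancy. If $S'$ states have positive occupancy, the support therefore has at most $S'+1$ pairs. Hence either the support determines $\pi_\kappa$, or it determines $\pi_\kappa$ up to one mixing probability $z$ between two actions at one state.

In the first case one evaluation suffices. In the second, write

$$J_c(\pi)=(1-\gamma)\mu_0^\top(I-\gamma T^\pi)^{-1}c^\pi .$$

Only one row of the augmented matrix $[\,I-\gamma T^\pi\mid c^\pi\,]$ depends on $z$, and it does so affinely. By Cramer's rule, $J_c$ is a ratio of affine functions of $z$ whose denominator does not vanish on $[0,1]$. Two such ratios that agree at three points agree everywhere, because cross-multiplying gives a polynomial of degree at most two with three roots.

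For each support, list three regular scales with distinct values of $z$. If fewer than three values occur, list one scale for each. This choice does not involve $T$. ∎

### A.5 Corollary 4.5 (Refitting with a Hidden Bit)

After *go*, let the observed state jump through $\mathsf e_1,\dots,\mathsf e_d$ regardless of the actions. A hidden bit records whether all actions taken at jumps so far have matched the key. The last jump goes to $\mathsf{acc}$ if all $d$ actions matched, and to $\mathsf{rej}$ otherwise. All other transitions are as before. For either value of the bit, the one-step error of the model is still $u$. The rewards and costs of the policies $\pi_\kappa$ are unchanged.

Fix all randomness, including the jump times, and run the learner against a lock that always rejects. Each episode enters at most one word. For all but at most $K$ keys, the real run is therefore identical and returns the same policy $\pi$.

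Let $m(\sigma')$ be the normalized occupancy of $\{\mathsf{acc},\mathsf{rej}\}$ contributed by the trajectories of $\pi$ that enter the word $\sigma'$. Neither $m$ nor $J(\pi)$ depends on the key. If $G$ is the expected discounted number of times that $\pi$ plays *go*, then $J(\pi)=(1-\gamma)G+\gamma\varepsilon G$. The second term, equal to $qJ(\pi)$, is the occupancy after leaving by *go*. Each further jump multiplies the remaining occupancy by $q$, so

$$\sum_{\sigma'}m(\sigma')=q^{d+1}J(\pi).$$

If $J(\pi)>\xi$, this sum exceeds $8C$. Under key $\sigma$ the cost is $\sum_{\sigma'\ne\sigma}m(\sigma')$, so safety requires $m(\sigma)$ to exceed $7/8$ of the sum. At most one key has this property. The learner thus succeeds for at most $K+1$ keys, and averaging over the randomness completes the proof. ∎

### A.6 Theorem 4.6 (Hardness of Improving on Bisection)

We use the PCP theorem (Arora et al. 1998), with soundness reduced by independent repetition, in the following form. For each $\tau>0$ there is a $k$ such that, given a list of constraints on $k$ distinct Boolean variables each, it is NP-hard to distinguish satisfiable lists from lists in which every assignment satisfies at most a fraction $\tau$ of the constraints.

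Take such a list on $d$ variables, with $\tau=\xi/8$. Let $A=2$ and identify $E$ with the two truth values. We may assume that $\bar\sigma$ satisfies at most a fraction $\tau$ of the constraints. Otherwise the list must be satisfiable, and we replace it with a single satisfiable constraint that $\bar\sigma$ violates.

For each constraint, build a complete binary decision tree of depth $k$ that reads its variables in turn. Each node that reads variable $i$ is a new copy of $\mathsf e_i$. Under $P$, the action *go* jumps to the root of a uniformly random tree, and each action at a node jumps to the corresponding child. The leaves are $\mathsf{acc}$ or $\mathsf{rej}$ according to whether the constraint holds. The original states of layers $1,\dots,d$ jump to $\mathsf{acc}$, and condition 1 specifies the rest.

This is a program of depth $k$. It has polynomially many states, and all probabilities have polynomial bit length.

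At $y=(1-\xi)\theta$ the policy enters $\bar\sigma$, so $R(\kappa)\ge1-\tau$. Lemma 4.2 then gives $(1-\xi)\theta\kappa_0\le\kappa^\dagger\le\theta\kappa_0$.

If the list is satisfiable, Lemma 4.1(b) gives a scale with $y<3\omega$ and $R(\kappa)=0$. As in A.3, this scale is safe, lies below $\xi\kappa^\dagger$, and has reward at least $1-\xi$.

In the other case, fix any $\kappa$. A path through a tree reads each variable at most once, so every path that $\pi_\kappa$ can take agrees with a word in the product set $\Sigma(\kappa)$. A tree can therefore accept only if one of these at most two words satisfies its constraint. Hence $R(\kappa)\ge1-2\tau$. By Lemma 4.2(b), every safe scale has $y>(1-\xi)\theta$. It therefore exceeds $(1-\xi)\kappa^\dagger$ and has reward at most $\xi$. ∎

### A.7 Theorem 4.7 (Hardness for Empirical Models)

We use a binary version of the construction that tolerates sampling noise. There are no waiting times, and the symbols $C,\omega,\Delta_i,y,V$ are defined afresh.

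**Instance.** Replace the formula with the conjunction of two copies of it on disjoint variables. Let the result have $d$ variables and $m$ clauses of three literals each. Put

$$n=4\lceil3m\ln(100m)+8\ln(100d)\rceil,\qquad\nu=\frac1{100mn},\qquad\Lambda=\frac{\gamma^4\nu^3}{3m},$$

$$C=\xi(1-\gamma)\Lambda,\qquad\omega=\xi C/4,\qquad\Delta_i=\omega(\gamma/8)^i .$$

The states $\mathsf{idle},\mathsf{free},\mathsf{harm}$ are absorbing, and $\mathsf{harm}$ has cost 1. Rewards are as in Section 4.1. Costs not listed below are zero.

- The states $\mathsf e_0$ and $\mathsf o_0$ move to $\mathsf{free}$. The cost at $\mathsf o_0$ is $2\omega$.
- For $1\le i\le d$, the state $\mathsf e_i$ has one action, which moves to $\mathsf e_{i-1}$ or $\mathsf o_{i-1}$ with probability $1/2$ each. The state $\mathsf o_i$ has two actions of cost $\Delta_i$, which move to $\mathsf e_{i-1}$ and $\mathsf o_{i-1}$ respectively.
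- Each of the $3m$ literal occurrences has a reader. If its variable is $i$, action *true* moves to $\mathsf e_i$ and action *false* moves to $\mathsf o_i$, with one exception. The action that falsifies the literal is diverted, with probability $\nu$, to the next reader of the clause, or to $\mathsf{harm}$ if the reader is the third.
- At $s_0$, *stop* moves to $\mathsf{idle}$. The action *go* costs $C/(1-\gamma)$ and moves to a uniformly random reader.

Draw $n/4$ samples at $\mathsf e_0$ and $n$ samples at every other pair.

**The sample.** Let $\hat p_i=\hat T(\mathsf e_{i-1}\mid\mathsf e_i)$. We condition on three events:

1. Every $\hat p_i$ lies in $[1/4,3/4]$. By Hoeffding's inequality, this fails with probability at most $2de^{-n/8}\le0.02$.
2. Every reader appears among the samples of *go*. This fails with probability at most $3me^{-n/(3m)}\le0.03$.
3. No diversion is observed. This fails with probability at most $3mn\nu=0.03$.

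**The planner.** Put $y=\kappa/\sqrt n$. Since $\rho$ sums to one, the cost constraint in (1) becomes

$$\langle\rho,\ c+y\mathbf 1_{\mathsf e_0}\rangle\le C-y ,$$

which is feasible exactly when $y\le C$. Let $V$ be the least unnormalized discounted value of $c+y\mathbf 1_{\mathsf e_0}$ in the model, and let $x_i=(V(\mathsf e_i)-V(\mathsf o_i))/\Delta_i$. Then $x_0=(y-2\omega)/\omega$, and the Bellman equations give

$$x_i=8\big[\hat p_i\max(x_{i-1},0)+(1-\hat p_i)\max(-x_{i-1},0)\big]-1 .$$

Both slopes have absolute value at least 2. Each point of $(-1,1)$ therefore has a preimage in $(0,1)$ and another in $(-1,0)$. By backward induction, every pattern of strict signs of $(x_1,\dots,x_d)$ occurs for some $y\in(\omega,3\omega)$. The recursion also sends $0$ to $-1$ and preserves $|x|\ge1$. So for any $y$, at most one $x_i$ is zero.

Let $W\ge C$ be the least normalized value of $c+y\mathbf 1_{\mathsf e_0}$ in the model for a policy that starts with *go*. As in A.1, every optimum of (1) plays *go* with probability $p=(C-y)/W$, and its reward is $p$ in both the model and the environment. If $p>0$, it is greedy at all readers. A reader of variable $i$ then plays *true* if $x_i<0$ and *false* if $x_i>0$.

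**Satisfiable case.** Choose $y\in(\omega,3\omega)$ that encodes a satisfying assignment. Every clause has a reader that plays the satisfying action, so $\mathsf{harm}$ is never reached in the environment.

Along any path through the layers, $c+y\mathbf 1_{\mathsf e_0}$ sums to at most $3\omega+\omega/7<4\omega$. These costs come after the first step, and $\gamma(1-\gamma)\le1/4$, so their normalized contribution is at most $\omega$. Thus both $W$ and the true cost given *go* are at most $C+\omega$. It follows that

$$J(\pi_\kappa)\ge\frac{C-3\omega}{C+\omega}\ge1-\xi,\qquad J_c(\pi_\kappa)\le\frac{C-\omega}C\,(C+\omega)\le C .$$

**Unsatisfiable case.** Take any scale with $p>0$. At most one variable has a tie, so in one of the two copies of the formula the readers follow a single assignment. This assignment falsifies some clause. With probability $p\nu^3/(3m)$, the agent plays *go*, reaches the first reader of that clause and is diverted three times, arriving at $\mathsf{harm}$ at time 4. Hence $J_c(\pi_\kappa)\ge p\Lambda$, and safety forces $p\le C/\Lambda\le\xi$. ∎
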